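\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{^\top}
\newcommand{\As}{A_\star}
\newcommand{\Bs}{B_\star}
\newcommand{\Ks}{K_\star}
\newcommand{\Ps}{P_\star}
\newcommand{\Rs}{R_\star}
\newcommand{\Ws}{W_\star}
\newcommand{\ths}{\theta_\star}
\newcommand{\gs}{\gamma_\star}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\tK}{\tilde K}
\newcommand{\tH}{\tilde H}
\newcommand{\tx}{\tilde x}
\newcommand{\tth}{\tilde\theta}
\newcommand{\Sss}{\mathcal S_{\mathrm{ss}}}
\newcommand{\alg}{\textsc{Relearn} LQR}
\DeclareMathOperator{\col}{col}
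\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\unvc}{unvec}

\title{Local Exponential Stability of On-Policy\\
Data-Driven LQR via Triangular Estimates:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the stability theorem of Sforni,
Carnevale, Notarnicola and Notarstefano for \alg, an on-policy scheme that
couples recursive least squares with a policy gradient step. For a controllable,
noise-free linear plant, a persistently exciting and sufficiently rich dither,
and a small stepsize, the theorem states that the optimal steady state is
locally exponentially stable. The original proof relies on two-time-scale
averaging. We show that, once the least squares residual is used as a
coordinate, the norms of the errors satisfy five inequalities in triangular
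form, so that a weighted maximum of them contracts at every step. Apart from
elementary linear systems theory, the only result used is the existence of the
stabilizing Riccati solution. Under the same assumptions, the argument also
gives the exact range of stepsizes for which local exponential stability holds.
\end{abstract}

\section{Introduction}

Data-driven optimal control replaces the model of a plant with measurements. In
on-policy methods, these measurements are produced by the very controller that
is being tuned. Hence, even for the Linear Quadratic Regulator (LQR), the plant,
the estimator and the optimizer form a nonlinear system whose stability has to
be established as a whole.

For a known model, gradient methods for LQR are analyzed in~\cite{fazel,bu}.
For a given exciting regressor, exponential convergence of Recursive Least
Squares (RLS) with forgetting is proved in~\cite{johnstone}. As for schemes that
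learn and control at the same time, the interconnection of RLS with policy
iteration is studied in~\cite{song1,song2}, a continuous-time model reference
design is given in~\cite{borghesi}, and certainty-equivalent control of
time-varying plants is considered in~\cite{bartos}. The work closest to ours is
that of Sforni, Carnevale, Notarnicola and Notarstefano~\cite{sforni}, who
introduce \alg{} and prove local exponential stability of the entire closed
loop~\cite[Theorem~3.3]{sforni}. Their proof, the only one of which we are
aware, splits the state into a fast and a slow part and verifies the hypotheses
of the averaging theorem in~\cite{bai}. The averaged system is treated with a
composite Lyapunov function, using gradient dominance and quadratic growth of
the LQR cost. Invertibility of the steady-state data matrix is deduced from the
fundamental lemma~\cite{willems}, a lemma of~\cite{johnstone}, and a limiting
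argument based on periodicity of the dither.

Our contribution is a proof of the same theorem that needs none of these tools.
The RLS part of the algorithm stores two data matrices $H_t$ and $S_t$. If
$\ths$ is the true parameter, each step multiplies the residual $S_t-H_t\ths$ by
the forgetting factor, whatever the controller does. While $H_t$ is invertible,
the plant affects the estimation error only through a coefficient of this
residual. A bound on that coefficient thus opens the loop, and the errors can be
estimated one after the other in the order
\[
\text{residual}\ \to\ \text{parameter}\ \to\ \text{gain}\ \to\
\text{plant state}\ \to\ \text{data matrix}.
\]
No separation of time scales is involved. As a by-product, the unspecified
stepsize bound of~\cite{sforni} is replaced by the exact one, which depends
neither on the forgetting factor nor on the dither. As in~\cite{sforni}, the
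result is local and concerns a controllable, time-invariant, noise-free plant
under persistent excitation.

The individual ingredients have precedents. The steady-state locus and the role
of an invertible steady-state data matrix come from~\cite{sforni}, where the link
from parameter to gain also appears, as a cascade in the averaged system. The
residual identity is a form of a classical RLS identity, see~\cite{johnstone}
and, without forgetting, \cite[Eq.~(19)]{song2}. Our rank argument adapts the
characteristic polynomial technique of Green and Moore~\cite{green}, see
also~\cite{berberich}. The expansion of the gradient rests on the usual
completion of squares, cf.~\cite{fazel,bu}. Lyapunov functions of maximum type
are standard in small-gain theory~\cite{drw}, and a block-triangular
linearization gives the local rate of a model-based actor-critic iteration
in~\cite{na}. What we add is the observation that the residual makes the
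estimates triangular for the actual, non-averaged closed loop.

Section~\ref{sec:setup} recalls the LQR problem and its gradient.
Section~\ref{sec:main} presents the closed-loop system and the theorem, which is
proved in Section~\ref{sec:analysis}. The appendices contain the proofs of two
lemmas and of the sharpness of the stepsize bound.

\paragraph*{Notation}
We let $\N=\{0,1,\dots\}$. For a vector, a matrix, or a tuple of these,
$\|\cdot\|$ is the Euclidean norm of the list of all entries, while
$\|\cdot\|_2$ is the spectral norm. We write $\col$ for vertical stacking,
$\otimes$ for the Kronecker product, $\vc$ for columnwise vectorization, and
$\unvc$ for its inverse. A matrix is Schur if its eigenvalues lie in the open
unit disk.

\section{Preliminaries and Problem Setup}\label{sec:setup}

This section fixes the setting, which is that of~\cite{sforni}.

\subsection{The LQR Problem}

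Consider the plant $x_{t+1}=\As x_t+\Bs u_t$, with $x_t\in\R^n$ and
$u_t\in\R^m$, and the cost $\frac12\sum_{t\ge0}(x_t\T Qx_t+u_t\T Ru_t)$. Here
$R\succ0$, and either $Q\succ0$ or, more generally, $Q\succeq0$ with
$(\As,Q^{1/2})$ detectable. The parameter
$\ths:=[\As\ \Bs]\T\in\R^{(n+m)\times n}$ is not available to the controller.

\begin{assumption}[Controllability]\label{ass:ctrb}
The pair $(\As,\Bs)$ is controllable.
\end{assumption}

By standard Riccati theory~\cite{anderson}, there is $\Ps\succeq0$ such that,
with
\begin{equation}\label{eq:gain}
\Rs:=R+\Bs\T\Ps\Bs,\qquad \Ks:=-\Rs^{-1}\Bs\T\Ps\As,\qquad \Ac:=\As+\Bs\Ks,
\end{equation}
the feedback $u_t=\Ks x_t$ is optimal, $\Ac$ is Schur, and
\begin{equation}\label{eq:riccati}
\Ps=Q+\Ks\T R\Ks+\Ac\T\Ps\Ac .
\end{equation}

\subsection{Model-based Policy Gradient}

For a gain $K\in\R^{m\times n}$ and a model $\theta=[A\ B]\T$, write
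$A_K:=A+BK$. Let $\mathcal D$ be the open set of pairs $(K,\theta)$ for which
$A_K$ is Schur, and let $\mathcal K:=\{K\mid(K,\ths)\in\mathcal D\}$ be the set
of stabilizing gains. On $\mathcal D$, the policy gradient is the map
\begin{equation}\label{eq:G}
G(K,\theta):=(RK+B\T PA_K)W,
\end{equation}
where $P$ and $W$ are determined by
\begin{equation}\label{eq:lyap}
P=Q+K\T RK+A_K\T PA_K,\qquad W=I_n+A_KWA_K\T .
\end{equation}
These are nonsingular linear equations whose coefficients are polynomial in
$(K,\theta)$, so $P$, $W$ and $G$ are smooth on $\mathcal D$. We denote by
$\Ws\succeq I_n$ the value of $W$ at $(\Ks,\ths)$.

\section{On-policy LQR: Closed-Loop System and Stability Theorem}
\label{sec:main}

In this section, we recall the algorithm of~\cite{sforni} and state the result.
\alg{} applies the input $u_t=K_tx_t+d_t$, where the dither $d_t=Ew_t$ is the
output of an oscillator with state $w_t\in\R^{n_w}$. Given a forgetting factor
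$\lambda\in(0,1)$ and a stepsize $\gamma>0$, and with the regressor
$c_t:=\col(x_t,K_tx_t+Ew_t)$, the closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
w_{t+1}&=Fw_t,\\
x_{t+1}&=(\As+\Bs K_t)x_t+\Bs Ew_t,\\
H_{t+1}&=\lambda H_t+c_tc_t\T,\\
S_{t+1}&=\lambda S_t+c_tc_t\T\ths,\\
\theta_{t+1}&=\theta_t-\gamma H_t^\dagger(H_t\theta_t-S_t),\\
K_{t+1}&=K_t-\gamma G(K_t,\theta_t).
\end{align}
\end{subequations}
Here $H_t\in\R^{(n+m)\times(n+m)}$ need not be symmetric, $H_t^\dagger$ is its
Moore--Penrose inverse, and $c_t\T\ths=x_{t+1}\T$ is measured.

\begin{assumption}[Persistency of Excitation]\label{ass:pe}
All eigenvalues of $F$ have modulus one. There are $\alpha_1,\alpha_2>0$ and
positive integers $t_w,t_d$ such that the signals generated from the chosen
$w_0\ne0$ satisfy, for all $t\in\N$,
\begin{subequations}
\begin{gather}
\alpha_1I_{n_w}\preceq\sum_{\tau=t+1}^{t+t_w}w_\tau w_\tau\T
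\preceq\alpha_2I_{n_w},\label{eq:pe}\\
\rank\begin{bmatrix}
d_t&\cdots&d_{t+t_d-n-1}\\ \vdots&&\vdots\\ d_{t+n}&\cdots&d_{t+t_d-1}
\end{bmatrix}=m(n+1).\label{eq:rich}
\end{gather}
\end{subequations}
\end{assumption}

Given $\Pi_x\in\R^{n\times n_w}$, $\Pi_H\in\R^{(n+m)^2\times n_w^2}$ and
$\Pi_S\in\R^{(n+m)n\times n_w^2}$, let
\[
v_H(w):=\unvc(\Pi_H\vc(ww\T)),\qquad v_S(w):=\unvc(\Pi_S\vc(ww\T)).
\]
The steady-state set and the error with respect to it are
\begin{align*}
\Sss&:=\{(w,\Pi_xw,v_H(w),v_S(w),\ths,\Ks)\mid w\neq0\},\\
e_t&:=(\tx_t,\tH_t,\tilde S_t,\tth_t,\tK_t)\\
&:=(x_t-\Pi_xw_t,\ H_t-v_H(w_t),\ S_t-v_S(w_t),\ \theta_t-\ths,\ K_t-\Ks).
\end{align*}
As in~\cite[Remark~3.4 and Section~4.3]{sforni}, exponential stability of $\Sss$
is a local property of the error. It means that there are $\delta,a>0$ and
$\rho\in(0,1)$ such that, whenever $\|e_{t_0}\|\le\delta$, the trajectory exists
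and satisfies $\|e_t\|\le a\rho^{t-t_0}\|e_{t_0}\|$ for all $t\ge t_0$. Finally,
set
\begin{equation}\label{eq:threshold}
\gs:=\frac{2}{\max\{1,\ \|\Rs\|_2\|\Ws\|_2\}} .
\end{equation}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:ctrb} and~\ref{ass:pe}, there are matrices $\Pi_x$,
$\Pi_H$, $\Pi_S$ for which $\Sss$ is exponentially stable for~\eqref{eq:loop}
whenever $0<\gamma<\gs$.

More precisely, for each $\bar\gamma\in(0,\gs)$ there are $\delta,a_1,a_2>0$
with the following property. If $\gamma\in(0,\bar\gamma]$ and
$\|e_0\|\le\delta$, then, for all $t\in\N$, we have
$(K_t,\theta_t)\in\mathcal D$, $K_t\in\mathcal K$, and
\begin{equation}\label{eq:exp}
\|e_t\|\le a_1\exp(-a_2\gamma t)\,\|e_0\| .
\end{equation}
The constants depend on $w_0$ only through $\alpha_1$, $\alpha_2$ and $t_w$.
\end{theorem}

We prove Theorem~\ref{th:main} in Section~\ref{sec:proof}. Since
Assumption~\ref{ass:pe} is preserved by time shifts, the estimate~\eqref{eq:exp}
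holds from any initial time, so the second part implies the first. The first
part is~\cite[Theorem~3.3]{sforni} with an explicit stepsize bound. This bound
cannot be improved.

\begin{proposition}\label{prop:sharp}
Under Assumptions~\ref{ass:ctrb} and~\ref{ass:pe}, the set $\Sss$ of
Theorem~\ref{th:main} is not exponentially stable for any $\gamma\ge\gs$.
\end{proposition}

Proposition~\ref{prop:sharp} is proved in Appendix~\ref{app:sharp} and is not
needed for the theorem.

\begin{remark}
The theorem also holds, with other constants, if $\|e_t\|$ is replaced by the
distance $\Delta_t$ of the full state from $\Sss$. Indeed, $w_t$ is nonzero and
bounded by~\eqref{eq:pe}, and $\Sss$ is the graph of a polynomial map. If $\ell$
is a Lipschitz constant of this map on the ball of radius $1+\sup_t\|w_t\|$, the
triangle inequality gives $\Delta_t\le\|e_t\|\le(1+\ell)\Delta_t$ whenever
$\Delta_t<1$.
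\end{remark}

\section{Stability Analysis}\label{sec:analysis}

The analysis has three steps. We first write down the steady state and the
equations of the errors. We then state one bound for the data matrix and one for
the gradient step. Finally, we combine them into a contraction estimate.
Assumptions~\ref{ass:ctrb} and~\ref{ass:pe} are in force throughout.

\subsection{Closed-Loop Dynamics in Residual Coordinates}

Define
\begin{equation}\label{eq:Pi}
\begin{aligned}
\Pi_x&:=\sum_{k\ge1}\Ac^{k-1}\Bs EF^{-k},&
M&:=\col(\Pi_x,\Ks\Pi_x+E),\\
\Pi_H&:=\sum_{k\ge1}\lambda^{k-1}(MF^{-k})\otimes(MF^{-k}),\quad&
\Pi_S&:=(\ths\T\otimes I_{n+m})\Pi_H .
\end{aligned}
\end{equation}
The series converge absolutely, because $\Ac$ is Schur, $\lambda<1$, and
$\|F^{-k}\|$ grows at most polynomially. With this choice,
\begin{equation}\label{eq:vH}
v_H(w)=\sum_{k\ge1}\lambda^{k-1}(MF^{-k}w)(MF^{-k}w)\T,\qquad
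v_S(w)=v_H(w)\ths,
\end{equation}
and a shift of the summation index gives
\begin{equation}\label{eq:ss}
\Pi_xF=\Ac\Pi_x+\Bs E,\qquad v_H(Fw)=\lambda v_H(w)+(Mw)(Mw)\T .
\end{equation}

We now replace the coordinate $\tilde S_t$ with the residual
\[
D_t:=S_t-H_t\ths=\tilde S_t-\tH_t\ths ,
\]
for which $H_t\theta_t-S_t=H_t\tth_t-D_t$. Subtracting~\eqref{eq:ss}
from~\eqref{eq:loop}, we obtain, whenever $H_t$ is invertible and
$(K_t,\theta_t)\in\mathcal D$,
\begin{subequations}\label{eq:err}
\begin{align}
D_{t+1}&=\lambda D_t,\\
\tth_{t+1}&=(1-\gamma)\tth_t+\gamma H_t^{-1}D_t,\label{eq:errtheta}\\
\tK_{t+1}&=\tK_t-\gamma G(K_t,\theta_t),\label{eq:errK}\\
\tx_{t+1}&=\Ac\tx_t+\Bs\tK_tx_t,\\
\tH_{t+1}&=\lambda\tH_t+\tilde c_tc_t\T+Mw_t\tilde c_t\T,
\end{align}
\end{subequations}
where $\tilde c_t:=c_t-Mw_t=\col(\tx_t,\Ks\tx_t+\tK_tx_t)$. If $H_t^{-1}$,
$x_t$, $c_t$ and $w_t$ are regarded as coefficients, each equation is driven
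only by those above it.

\subsection{Bounds on the Individual Stages}

The first lemma keeps these coefficients bounded near the steady state.

\begin{lemma}\label{lem:H}
There is $h>0$, depending on $w_0$ only through $\alpha_1$ and $t_w$, such that
$v_H(w_t)\succeq hI_{n+m}$ for all $t\in\N$. Moreover,
$\|w_t\|\le\|F^{-1}\|_2\sqrt{\alpha_2}$.
\end{lemma}

The proof is in Appendix~\ref{app:H}. The second lemma handles the two equations
that contain the stepsize.

\begin{lemma}\label{lem:G}
For each $\bar\gamma\in(0,\gs)$ there are $\mu,\beta,r>0$ such that the following
holds for all $\gamma\in(0,\bar\gamma]$. We have $|1-\gamma|\le1-\mu\gamma$. If
$\tK=K-\Ks$ and $\tth=\theta-\ths$ have norm at most $r$, then
$(K,\theta)\in\mathcal D$, $K\in\mathcal K$, and
\[
\|\tK-\gamma G(K,\theta)\|\le(1-\mu\gamma)\|\tK\|+\gamma\beta\|\tth\| .
\]
\end{lemma}

The proof is in Appendix~\ref{app:G}. For the plant state, we use the norm
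$|x|:=\sum_{k\ge0}\|\Ac^kx\|$. With $\nu:=1/\sum_{k\ge0}\|\Ac^k\|_2\in(0,1]$, it
satisfies
\begin{equation}\label{eq:norm}
\nu|x|\le\|x\|\le|x|,\qquad |\Ac x|=|x|-\|x\|\le(1-\nu)|x| .
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Fix $\bar\gamma\in(0,\gs)$, take $h,\mu,\beta,r$ from the two lemmas, and
decrease $r$ so that $r\le h/2$. Let $\gamma\in(0,\bar\gamma]$. At a given time
$t$, set
\[
(z_1,\dots,z_5):=(\|D_t\|,\ \|\tth_t\|,\ \|\tK_t\|,\ |\tx_t|,\ \|\tH_t\|),
\]
and let $z_i^+$ be the same quantities at time $t+1$.

Suppose that $\max_iz_i\le r$. By Lemma~\ref{lem:G}, $(K_t,\theta_t)\in\mathcal D$
and $K_t\in\mathcal K$. By Lemma~\ref{lem:H}, the smallest singular value of
$H_t=v_H(w_t)+\tH_t$ is at least $h/2$, so $\|H_t^{-1}\|_2\le2/h$. By the same
lemma, $w_t$, $x_t=\Pi_xw_t+\tx_t$ and $c_t$ are bounded independently of $t$ and
$\gamma$. Hence~\eqref{eq:err}, Lemma~\ref{lem:G} and~\eqref{eq:norm} give
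\begin{align*}
z_1^+&=\lambda z_1,\\
z_2^+&\le(1-\mu\gamma)z_2+\gamma L_0z_1,\\
z_3^+&\le(1-\mu\gamma)z_3+\gamma L_0z_2,\\
z_4^+&\le(1-\nu)z_4+L_0z_3,\\
z_5^+&\le\lambda z_5+L_0\max\{z_3,z_4\},
\end{align*}
for some $L_0\ge1$ independent of $t$ and $\gamma$. Put
\[
(\kappa_1,\dots,\kappa_5):=(1-\lambda,\ \mu\gamma,\ \mu\gamma,\ \nu,\ 1-\lambda),
\qquad L:=\frac{L_0}{\min\{\mu,\nu,1-\lambda\}}\ge1 .
\]
Then $\kappa_i\in(0,1]$ and, with an empty maximum read as zero,
\begin{equation}\label{eq:tri}
z_i^+\le(1-\kappa_i)z_i+\kappa_iL\max_{j<i}z_j,\qquad i=1,\dots,5 .
\end{equation}

Now define
\[
V(e_t):=\max_{1\le i\le5}(2L)^{5-i}z_i .
\]
Since $\tilde S_t=D_t+\tH_t\ths$, the function $V$ is a norm on the error space,
and it depends on neither $t$ nor $\gamma$. If $V(e_t)\le r$, then
$\max_iz_i\le r$, so~\eqref{eq:tri} applies. For $j<i$ we have
$(2L)^{5-i}Lz_j\le V(e_t)/2$. Multiplying~\eqref{eq:tri} by $(2L)^{5-i}$
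therefore yields $(2L)^{5-i}z_i^+\le(1-\kappa_i/2)V(e_t)$ for every $i$. With
$a_2:=\frac12\min\{\mu,\nu/\bar\gamma,(1-\lambda)/\bar\gamma\}$, we conclude that
\[
V(e_t)\le r\quad\Longrightarrow\quad V(e_{t+1})\le(1-a_2\gamma)V(e_t).
\]
By induction, a trajectory with $V(e_0)\le r$ exists for all times, stays in
$\{V\le r\}$, and satisfies $V(e_t)\le\exp(-a_2\gamma t)V(e_0)$. The equivalence
of the norms $V$ and $\|\cdot\|$ provides $\delta$ and $a_1$. The vector $w_0$
entered the constants only through the bounds of Lemma~\ref{lem:H}, which
completes the proof.\qed

\section{Conclusions}

We proved the local exponential stability theorem for \alg{} by exhibiting a norm
of the error that contracts at each step. For a controllable plant with a
persistently exciting and sufficiently rich dither, the admissible stepsizes are
exactly those below~\eqref{eq:threshold}. The proof uses noise-free data and a
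constant plant in the identity $D_{t+1}=\lambda D_t$. Disturbances or parameter
drift would add forcing terms to~\eqref{eq:err}, and we have not treated them
here.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

We first show that $M$ has full row rank. The matrix in~\eqref{eq:rich} equals
$\mathcal O\,[w_t\ \cdots\ w_{t+t_d-n-1}]$ with
$\mathcal O:=\col(E,EF,\dots,EF^n)$, so $\mathcal O$ has full row rank. By a
block row operation, $M$ has the same rank as $\col(\Pi_x,E)$. Let $\xi$ and
$\eta$ be row vectors with $\xi\Pi_x+\eta E=0$. By~\eqref{eq:Pi}, this reads
\begin{equation}\label{eq:relation}
\sum_{k\ge0}g_kEF^{-k}=0,\qquad g_0:=\eta,\qquad
g_k:=\xi\Ac^{k-1}\Bs\quad(k\ge1).
\end{equation}
Let $p(s):=\det(sI_n-\Ac)$. For $|s|\ge1$, the Neumann series and Cramer's rule
give
\begin{equation}\label{eq:poly}
p(s)\sum_{k\ge0}g_ks^{-k}=p(s)\eta+\xi\adj(sI_n-\Ac)\Bs=:\sum_{j=0}^nq_js^j .
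\end{equation}
Multiply~\eqref{eq:relation} on the right by $p(F)$ and collect equal powers of
$F$, as absolute convergence allows. The coefficients are those
in~\eqref{eq:poly}, so $\sum_{j=0}^nq_jEF^j=0$. Since $\mathcal O$ has full row
rank, all $q_j$ vanish, and by~\eqref{eq:poly} so do all $g_k$. Thus $\eta=0$ and
$\xi\Ac^k\Bs=0$ for all $k\in\N$. State feedback preserves controllability, so
$\xi=0$, and $M$ has full row rank.

It follows that $N:=MF^{-t_w-1}$ has full row rank. Keeping only the terms
$k\le t_w$ in~\eqref{eq:vH}, and using $MF^{-k}w_t=Nw_{t+t_w+1-k}$
and~\eqref{eq:pe}, we get
\[
v_H(w_t)\succeq\lambda^{t_w-1}N\Big(\sum_{\tau=t+1}^{t+t_w}w_\tau w_\tau\T\Big)N\T
\succeq\alpha_1\lambda^{t_w-1}NN\T\succ0 .
\]
Take $h$ to be the smallest eigenvalue of $\alpha_1\lambda^{t_w-1}NN\T$. The bound
on $w_t=F^{-1}w_{t+1}$ holds because~\eqref{eq:pe} implies
$\|w_{t+1}\|^2\le\alpha_2$.\qed

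\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

First let $\theta=\ths$ and let $K$ be close to $\Ks$, so that
$A_K=\Ac+\Bs\tK$. By~\eqref{eq:gain}, $R\Ks+\Bs\T\Ps\Ac=0$. Expanding in $\tK$
and using~\eqref{eq:riccati}, we find
\[
RK+\Bs\T\Ps A_K=\Rs\tK,\qquad
Q+K\T RK+A_K\T\Ps A_K=\Ps+\tK\T\Rs\tK .
\]
The second identity and~\eqref{eq:lyap} give
$P-\Ps=A_K\T(P-\Ps)A_K+\tK\T\Rs\tK$. The inverse of the linear map
$X\mapsto X-A_K\T XA_K$ is bounded for $K$ near $\Ks$, so $P-\Ps=O(\|\tK\|^2)$.
Since $W=\Ws+O(\|\tK\|)$, the first identity and~\eqref{eq:G} yield
\begin{equation}\label{eq:expansion}
G(K,\ths)=\big(\Rs\tK+\Bs\T(P-\Ps)A_K\big)W=\Rs\tK\Ws+O(\|\tK\|^2).
\end{equation}
As $\mathcal D$ is open and $G$ is smooth, there are $\beta,r>0$ such that
$\|\tK\|,\|\tth\|\le r$ implies $(K,\theta)\in\mathcal D$, $K\in\mathcal K$, and
\begin{equation}\label{eq:remainder}
\|G(K,\theta)-\Rs\tK\Ws\|\le\beta\big(\|\tK\|^2+\|\tth\|\big).
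\end{equation}

The map $X\mapsto\Rs X\Ws$ is represented by the symmetric positive definite
matrix $\Ws\otimes\Rs$, whose largest eigenvalue is $\|\Rs\|_2\|\Ws\|_2$. Since
$\bar\gamma<\gs$, its eigenvalues and the number $1$ all lie in
$[2\mu,\,2/\bar\gamma-2\mu]$ for some $\mu>0$. For $s$ in this interval and
$\gamma\in(0,\bar\gamma]$, we have $|1-\gamma s|\le1-2\mu\gamma$. Taking $s=1$
gives the bound on $|1-\gamma|$. Taking $s$ to be the eigenvalues and
using~\eqref{eq:remainder} gives
\[
\|\tK-\gamma G(K,\theta)\|\le(1-2\mu\gamma+\gamma\beta r)\|\tK\|
+\gamma\beta\|\tth\| .
\]
It remains to decrease $r$ so that $\beta r\le\mu$.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $s:=\|\Rs\|_2\|\Ws\|_2$. If $\gamma\ge\gs$, then $\gamma\ge2$ or
$\gamma s\ge2$. Suppose that $\|e_t\|\le a\rho^t\|e_0\|$ for all small $e_0$, with
$\rho<1$. By Lemma~\ref{lem:H}, $H_t$ then stays invertible when $e_0$ is small
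enough, so~\eqref{eq:err} holds at all times.

If $\gamma\ge2$, let $\tth_0$ be the only nonzero component of $e_0$. Then
$D_t=0$, and~\eqref{eq:errtheta} gives
$\|\tth_t\|=|1-\gamma|^t\|\tth_0\|\ge\|\tth_0\|$ for all $t$, a contradiction.

If $\gamma s\ge2$, choose $X$ with $\|X\|=1$ and $\Rs X\Ws=sX$, and let
$\tK_0=\varepsilon X$ be the only nonzero component of $e_0$. Then $D_t=0$ and
$\tth_t=0$. By~\eqref{eq:errK}, \eqref{eq:expansion} and induction,
$\tK_t=\varepsilon(1-\gamma s)^tX+O(\varepsilon^2)$ for each fixed $t$. Dividing
by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$1\le|1-\gamma s|^t\le a\rho^t$ for all $t$, again a contradiction.\qed

\end{document}
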